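\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dG}{\,\mathrm{d}\Gamma(\gamma)}

\begin{document}
\title{\bf A short proof of the verification theorem for insurers with random risk aversion under Heston's SV model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-12mm}

\begin{abstract}
\noindent
This note gives a short proof of the verification theorem of Kang, Gou and Huang for equilibrium reinsurance and investment with random risk aversion under Heston's stochastic volatility (SV) model. If the risk aversion takes infinitely many values, the original proof tacitly interchanges a limit with the integral over the risk aversion. With the same interchange, the theorem follows from Dynkin's formula, the tower property and the chain rule. For concave utilities, Jensen's inequality and Fatou's lemma make that interchange unnecessary, provided that the candidate value function may be differentiated under the integral sign. As an application, for the exponential utility and a risk aversion with compact support in $(0,\infty)$, every bounded solution of the associated Riccati system yields an equilibrium, without the sign and parameter conditions imposed previously.
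\end{abstract}

\section{Introduction}
In Merton's portfolio problem \cite{Merton}, the agent knows her own risk aversion. Desmettre and Steffensen \cite{DS} treated it instead as a random variable and ranked strategies by their expected certainty equivalent. This criterion is time-inconsistent, so one looks for equilibrium strategies in the sense of Bj\"ork and Murgoci \cite{BM} and Bj\"ork et al.\ \cite{BKM}. The model has been developed in several directions. For example, Liang et al.\ \cite{LWX} and Cheng et al.\ \cite{CLWX} studied existence and uniqueness of equilibria; Kang et al.\ \cite{KGH} considered an insurer who buys reinsurance and invests under Heston's SV model \cite{Heston}; Kang et al.\ \cite{KGH2} added delay; Liu et al.\ \cite{LWZ} added consumption habits and life insurance. According to \cite{CLWX}, He, Jiang and Xia have also established the well-posedness of a Riccati equation for equilibria under Heston's model with bounded risk aversion.

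The main theorem of \cite{KGH} states that a solution of a pseudo Hamilton-Jacobi-Bellman (HJB) system gives an equilibrium. The system involves the expected utilities $Y^\gamma$, their aggregated certainty equivalent $H$, and a candidate value function $U$. The proof follows the scheme of \cite{BM,BKM,DS}. It starts from a recursion for the reward of a perturbed strategy, expands each of $U$, $H$ and $Y^\gamma$ to first order, and reassembles the expansions. Checking the hypotheses for the exponential utility then takes several pages of moment estimates and two extra conditions. For other objectives, and under polynomial growth assumptions that exclude the exponential utility, He and Jiang \cite{HJ} and Liang et al.\ \cite{LXZ} differentiated the perturbed reward directly. This suggests asking how much of the recursive scheme is needed under random risk aversion.

We show that the recursion can be dropped. The function $U-H$ is harmonic and vanishes at the terminal time, so both $U$ and $H$ cancel from the pseudo HJB equation. What remains is the $\gamma$-integral of the derivatives of the perturbed certainty equivalents, computed as in \cite{HJ,LXZ}. The only question is then whether the derivative commutes with the integral. This is automatic for finitely many risk aversions, and it is taken for granted in \cite{KGH} in general. We observe that one inequality suffices, and that for concave utilities it comes from Fatou's lemma, because risk premia are non-negative. The risk premium and this way of using Fatou's lemma are classical (see Pratt \cite{Pratt64,Pratt60}), but we have not seen them used in a verification theorem.

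Our contributions are the following: (i) we prove the verification theorem in two short steps, with the interchange used in \cite{KGH} stated explicitly as condition (B1); (ii) for concave utilities, we replace (B1) by the rule that $H$ is differentiated under the integral sign, and we then need no integrability of $Y^\gamma$ along deviations; (iii) for the exponential utility, given a solution of the Riccati system, we recover Propositions 4.1 and 4.2 of \cite{KGH} without their sign and parameter conditions. For completeness, we also justify the first-order Dynkin expansion that \cite{KGH} uses without proof.

Section 2 recalls the model, Section 3 states the verification theorem, Section 4 treats the exponential utility, and Section 5 concludes. The proofs are in the appendices, the main one being Appendix A.

\section{Model setting and assumptions}
We use the model of \cite{KGH}. A filtered probability space satisfying the usual conditions carries Brownian motions $W_0,W_1,W_2$ on $[0,T]$. The last two have correlation $\rho\in[-1,1]$ and are independent of $W_0$.

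\subsection{Surplus process}
With retention level $q(t)\ge0$, the surplus satisfies $\dd R=a(\eta+\eta_2q)\dd t+bq\,\dd W_0$. Here $a,b>0$, the safety loadings of the insurer and the reinsurer are $0\le\eta_1\le\eta_2$, and $\eta=\eta_1-\eta_2$.

\subsection{Financial market}
The interest rate is $r>0$, and the risky asset follows
\begin{equation}\label{heston}
\dd S_1=S_1\big[(r+\xi V)\dd t+\sqrt V\dd W_1\big],\qquad
\dd V=\kappa(\theta-V)\dd t+\sigma\sqrt V\dd W_2,
\end{equation}
where $\xi,\kappa,\theta,\sigma>0$ and $2\kappa\theta>\sigma^2$. Thus $V$ stays positive, and $\sup_{t\le T}V(t)$ has moments of all orders.

\subsection{Wealth process}
If the amount $\pi$ is held in the risky asset and $u=(q,\pi)$, the wealth satisfies
\begin{equation}\label{wealth}
\dd X^u=(rX^u+a\eta+a\eta_2q+\xi V\pi)\dd t+bq\,\dd W_0+\pi\sqrt V\dd W_1 .
\end{equation}
We write $z=(t,x,v)$ for a point of $\Q=[0,T]\times\R\times(0,\infty)$ and put $Z^u(s)=(s,X^u(s),V(s))$. The symbols $\PP_z$ and $\E_z$ refer to the process started from $Z^u(t)=z$.

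\section{Problem formulation and verification theorem}
Let $\Gamma$ be the distribution of the risk aversion $\gamma$. The utility functions $\varphi^\gamma\in C^2(\R)$ have positive derivative and are measurable in $\gamma$. Denote by $\psi^\gamma$ the inverse of $\varphi^\gamma$, and let $\iota^\gamma=(\psi^\gamma)'$. The reward functional is
\[
J^u(z)=\int\psi^\gamma\big(y^{u,\gamma}(z)\big)\dG,\qquad
y^{u,\gamma}(z)=\E_z\big[\varphi^\gamma(X^u(T))\big].
\]

\begin{definition}\label{adm}(Admissible strategy)
A continuous feedback strategy $u=(q,\pi)$ with $q\ge0$ is admissible if, from every $z\in\Q$,
(i) the equation \eqref{wealth} has a unique strong solution;
(ii) $\E_z\int_t^T(q^2+\pi^2)\dd s<\infty$;
(iii) $\int|\psi^\gamma(y^{u,\gamma}(z))|\dG<\infty$.
\end{definition}

By the Cauchy-Schwarz and Burkholder-Davis-Gundy inequalities, (ii) implies $\E_z|X^u(T)|<\infty$. For concave utilities, each certainty equivalent is at most $\E_zX^u(T)$, so (ii) already makes $J^u(z)$ well defined in $[-\infty,\infty)$.

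\begin{definition}\label{equ}(Equilibrium strategy)
Let $\hat u$ be admissible. Given $z\in\Q$ with $t<T$ and a constant $u=(q,\pi)$ with $q>0$, let $u_h$ equal $u$ on $[t,t+h)$ and $\hat u$ afterwards. The deviation $u$ is admissible if, for small $h$, the strategy $u_h$ satisfies (ii) at $z$ and $J^{u_h}(z)$ is well defined. We call $\hat u$ an equilibrium strategy if
\begin{equation}\label{goal}
\liminf_{h\downarrow0}\frac{J^{\hat u}(z)-J^{u_h}(z)}{h}\ge0
\end{equation}
for every such $z$ and every admissible deviation. Its value function is $J^{\hat u}$.
\end{definition}

For $f\in C^{1,2,2}(\Q)$, the generator of $Z^u$ is
\begin{align*}
\A^uf={}&f_t+(rx+a\eta+a\eta_2q+\xi v\pi)f_x+\tfrac12(b^2q^2+\pi^2v)f_{xx}\\
&+\kappa(\theta-v)f_v+\tfrac12\sigma^2vf_{vv}+\rho\sigma\pi vf_{xv}.
\end{align*}
The integrability condition of \cite{KGH} for $f$ along $u$ is as follows.
\begin{itemize}
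\item[(A)] From every $z\in\Q$, along $Z^u$ and with respect to $\dd s\otimes\PP_z$, the six terms of $\A^uf$ are integrable, and $bqf_x$, $\pi\sqrt vf_x$, $\sigma\sqrt vf_v$ are square integrable.
\end{itemize}
We record the familiar expansion of Dynkin's formula, together with a local version that needs no integrability.

\begin{lemma}\label{dynkin}
Let $z\in\Q$ with $t<T$, let $u$ be constant with $q>0$, and put $\zeta_h=Z^u(t+h)$. Let $f\in C^{1,2,2}(\Q)$, and let $B$ be a compact neighborhood of $z$ in $\Q$. As $h\downarrow0$,
\begin{itemize}
\item[(i)] $\PP_z(\zeta_h\notin B)=o(h)$ and $\E_z[f(\zeta_h)\mid\zeta_h\in B]=f(z)+h\A^uf(z)+o(h)$;
\item[(ii)] if $f$ satisfies (A) along $u$, then $\E_zf(\zeta_h)=f(z)+h\A^uf(z)+o(h)$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

Given functions $Y^\gamma$ on $\Q$, define
\[
C^\gamma=\psi^\gamma(Y^\gamma),\qquad H=\int C^\gamma\dG .
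\]
Either of the following rules for differentiating under the integral sign will be enough. Each is required for all $z$ and $u$ as in Lemma \ref{dynkin}.
\begin{itemize}
\item[(B1)] The right derivative of $\int\psi^\gamma\big(\E_zY^\gamma(\zeta_h)\big)\dG$ at $h=0$ may be taken under the integral sign.
\item[(B2)] Every $\varphi^\gamma$ is concave, and $\A^uH(z)=\int\A^uC^\gamma(z)\dG$.
\end{itemize}

\begin{theorem}\label{main}(Verification theorem, \cite[Theorem 3.1]{KGH})
Let $U,Y^\gamma,H\in C^{1,2,2}(\Q)$, with $U(T,x,v)=x$ and $Y^\gamma(T,x,v)=\varphi^\gamma(x)$ for all $\gamma$. Suppose that on $\Q$
\begin{equation}\label{hjb}
\sup_{q\ge0,\ \pi\in\R}\Big\{\A^uU-\A^uH+\int\iota^\gamma(Y^\gamma)\A^uY^\gamma\dG\Big\}=0,
\end{equation}
that an admissible strategy $\hat u$ attains the supremum, and that
\begin{equation}\label{kolm}
\A^{\hat u}Y^\gamma=0\quad\text{for all }\gamma.
\end{equation}
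Let $U$, $H$ and all $Y^\gamma$ satisfy (A) along $\hat u$ and along constant strategies. If the support of $\Gamma$ is infinite, assume also (B1) or (B2). Then $\hat u$ is an equilibrium strategy, $J^{\hat u}=U$, and $y^{\hat u,\gamma}=Y^\gamma$ for all $\gamma$.

Under (B2), the condition (A) on $Y^\gamma$ may be replaced by the weaker requirement that $Y^\gamma(Z^{\hat u})$ be a martingale from every initial point.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

\begin{remark}
The statement spells out three points that are implicit in \cite{KGH}: the strategies being compared are admissible, (A) holds from every initial point, and derivatives pass under the $\Gamma$-integral. The last point is automatic for finite support, but in general it is a hypothesis, and it is not listed in \cite[Theorem 3.1]{KGH}. The proof there uses (B1) in its Step 3, where remainders $o(h)$ depending on $\gamma$ are integrated to a remainder $o(h)$. The case (B1) is therefore the theorem as established in \cite{KGH}. The identity in (B2) is likewise used without further assumptions in \cite[Corollary 3.1]{KGH}. We do not know whether the theorem holds for infinite support when neither (B1) nor (B2) is assumed.
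\end{remark}

\section{Equilibrium strategies to the optimization problem}
Let $\varphi^\gamma(x)=-e^{-\gamma x}/\gamma$ and $\bar\gamma=\int\gamma\dG$. The candidate found in \cite{KGH} is
\begin{equation}\label{cand}
\hat u(t)=e^{-r(T-t)}\big(\bar q,\bar\pi(t)\big),\qquad
\bar q=\frac{a\eta_2}{b^2\bar\gamma},\qquad
\bar\pi(t)=\frac{\xi+\rho\sigma\int g_2^\gamma(t)\dG}{\bar\gamma},
\end{equation}
where $g_2^\gamma(T)=0$ and
\begin{equation}\label{ric}
-\dot g_2^\gamma=-\gamma\xi\bar\pi+\tfrac12\gamma^2\bar\pi^2-\kappa g_2^\gamma
+\tfrac12\sigma^2(g_2^\gamma)^2-\rho\sigma\gamma\bar\pi g_2^\gamma .
\end{equation}

\subsection{Compactly supported risk aversion}
\begin{proposition}\label{exp}
Let $\Gamma$ have compact support in $(0,\infty)$, and let $g_2$ be a solution of \eqref{ric} on $[0,T]$ that is bounded and measurable in $(t,\gamma)$. Then \eqref{cand} is an equilibrium strategy, and every constant deviation is admissible.
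\end{proposition}
\begin{proof}
See Appendix C.
\end{proof}

\begin{remark}
Proposition 4.1 of \cite{KGH} treats $n$-point distributions and assumes in addition that $g_2^{\gamma_i}\le0$ and $-8\gamma_i\xi\bar\pi+32\gamma_i^2\bar\pi^2\le\kappa^2/(2\sigma^2)$. Since
\[
-\dot g_2^\gamma(T)=\frac{\xi^2\gamma(\gamma-2\bar\gamma)}{2\bar\gamma^2},
\]
the sign condition forces $\gamma_i\le2\bar\gamma$. It thus excludes the numerical case (II) of \cite{KGH}, in which $\gamma_1=0.5$, $\gamma_2=4$ and $\bar\gamma=1.2$. Proposition \ref{exp} covers this case for every $T$ at the baseline values $\xi=7/15$, $\kappa=5$, $\sigma=1/4$, $\rho=-1/2$. Indeed, while $|g_2^{\gamma_i}|\le1$ for $i=1,2$, we have $0<\gamma_i\bar\pi<2$, so the terms on the right of \eqref{ric} other than $-\kappa g_2^{\gamma_i}$ total less than $4<\kappa$ in absolute value. Solved backward from $T$, the system therefore never leaves $[-1,1]^2$.
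\end{remark}

\subsection{Special case with one possible risk aversion}
\begin{proposition}
If $\Gamma$ is concentrated at one point $\gamma>0$, then \eqref{ric} has a solution on $[0,T]$, and \eqref{cand} is an equilibrium strategy.
\end{proposition}
\begin{proof}
In the variable $T-t$, the equation is $g'=-\frac12\xi^2-(\kappa+\rho\sigma\xi)g+\frac12\sigma^2(1-\rho^2)g^2$ with $g(0)=0$. The right side is negative at $g=0$, so $g\le0$. Dropping the quadratic term bounds $g$ from below by the solution of a linear equation. Hence $g$ does not explode, and Proposition \ref{exp} applies.
\end{proof}

\section{Conclusions}
Once $U=H$ is known, the pseudo HJB equation says that the certainty equivalents, averaged over the risk aversion, do not increase to first order under a deviation. Under (B1) this is the equilibrium condition itself. Under (B2) it implies that condition, because risk premia are non-negative. The second route asks only for a martingale property of $Y^\gamma$, which is why the fourth-moment estimates of \cite{KGH} are not needed for the exponential utility. We have not addressed the general solvability of \eqref{ric} or the uniqueness of equilibria.

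\section*{Appendices}
\appendix
\section{Proof of Theorem \ref{main}}
\begin{proof}
Steps 1 and 2 prove the theorem under (B1), and hence for every finitely supported $\Gamma$. Step 3 is needed only under (B2).

Step 1. If $f$ satisfies (A) along $\hat u$ and $\A^{\hat u}f=0$, then $f(Z^{\hat u})$ is a martingale by It\^o's formula, so $f(z)=\E_zf(Z^{\hat u}(T))$. Taking $f=Y^\gamma$ gives $Y^\gamma=y^{\hat u,\gamma}$, and hence $H=J^{\hat u}$. By \eqref{hjb} and \eqref{kolm} we may also take $f=U-H$, which vanishes at time $T$. Thus $U=H=J^{\hat u}$, and \eqref{hjb} gives
\begin{equation}\label{foc}
\int\iota^\gamma(Y^\gamma)\A^uY^\gamma\dG\le0\quad\text{for every }u.
\end{equation}

Step 2. Fix $z$ and an admissible deviation $u$, and write $\E=\E_z$. The strategy $u_h$ leads to the state $\zeta_h=Z^u(t+h)$ and then follows $\hat u$, so $\E[\varphi^\gamma(X^{u_h}(T))\mid\mathcal F_{t+h}]=Y^\gamma(\zeta_h)$. Therefore
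\begin{equation}\label{tower}
J^{u_h}(z)=\int\psi^\gamma\big(\E Y^\gamma(\zeta_h)\big)\dG .
\end{equation}
At $h=0$ the right side equals $J^{\hat u}(z)$. By Lemma \ref{dynkin}(ii) and the chain rule, the integrand has right derivative $\iota^\gamma(Y^\gamma(z))\A^uY^\gamma(z)$ there. Under (B1), the inequality \eqref{foc} is thus exactly \eqref{goal}.

Step 3. Assume (B2), so that $\psi^\gamma$ is convex. From Step 2 we use only \eqref{tower}. Fix a compact neighborhood $B$ of $z$, let $p_h=\PP_z(\zeta_h\in B)$, and denote by $\widetilde\E$ the expectation given $\{\zeta_h\in B\}$. By Jensen's inequality, the risk premium
\[
\delta^\gamma_h=\widetilde\E C^\gamma(\zeta_h)-\psi^\gamma\big(\widetilde\E Y^\gamma(\zeta_h)\big)
\]
is non-negative. By Lemma \ref{dynkin}(i) and the chain rule,
\begin{equation}\label{prem}
p_h\to1,\qquad \delta_h^\gamma/h\to\A^uC^\gamma(z)-\iota^\gamma(Y^\gamma(z))\A^uY^\gamma(z).
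\end{equation}
Replacing $Y^\gamma(\zeta_h)$ by $\widetilde\E Y^\gamma(\zeta_h)$ on the event $\{\zeta_h\in B\}$ does not change its mean. Jensen's inequality for the resulting variable reads
\begin{equation}\label{jensen}
\psi^\gamma\big(\E Y^\gamma(\zeta_h)\big)\le\E C^\gamma(\zeta_h)-p_h\delta_h^\gamma .
\end{equation}
By concavity, every $C^\gamma(\zeta_h)$ is bounded above by the same integrable variable $\E[X^{u_h}(T)\mid\mathcal F_{t+h}]$. We may therefore integrate \eqref{jensen} in $\gamma$ by Tonelli's theorem, and \eqref{tower} gives
\[
J^{\hat u}(z)-J^{u_h}(z)\ge H(z)-\E H(\zeta_h)+p_h\int\delta^\gamma_h\dG .
\]
Divide by $h$, and apply Lemma \ref{dynkin}(ii) to $H$ and Fatou's lemma to \eqref{prem}. With all functions evaluated at $z$, we obtain
\[
\liminf_{h\downarrow0}\frac{J^{\hat u}-J^{u_h}}{h}
\ge-\A^uH+\int\big[\A^uC^\gamma-\iota^\gamma(Y^\gamma)\A^uY^\gamma\big]\dG\ge0,
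\]
by (B2) and \eqref{foc}. In this case (A) was used for $Y^\gamma$ only to obtain the martingale property in Step 1, which proves the last assertion.
\end{proof}

\section{Proof of Lemma \ref{dynkin}}
Part (ii) is the expansion that \cite[Appendix A]{KGH} takes for granted. It is elementary when the expectations in (A) are locally bounded in the initial point, as they are for the affine function $H$ of Appendix C. The last paragraph below serves only to avoid assuming this.

\begin{proof}
Let $g=\A^uf$. Under (A), It\^o's formula gives
\begin{equation}\label{ito}
\E_zf(\zeta_h)-f(z)=\E_z\int_0^hg(\zeta_s)\dd s .
\end{equation}
For $f$ with compact support in $\Q$, (ii) follows by bounded convergence. Applying this to a smooth $\chi$ with $0\le\chi\le\mathbf 1_B$ and $\chi=1$ near $z$ gives $\PP_z(\zeta_h\notin B)=o(h)$. Part (i) follows on replacing $f$ by a compactly supported function that agrees with it on $B$.

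For (ii) in general, take open discs $D_0\Subset D\Subset\R\times(0,\infty)$ centered at $(x,v)$. Write $g=g_0+g_1$, where $g_0$ is bounded and continuous and $g_1=0$ on $[0,T]\times D$. The contribution of $g_0$ to \eqref{ito} is $hg(z)+o(h)$. Let $\tau$ be the time that $(X^u,V)$ takes to leave $D_0$, with $\tau=\infty$ if it does not leave. By the strong Markov property, the contribution of $g_1$ is at most $\E_z[w(\zeta_\tau);\tau<h]$ in absolute value, where
\[
w(t',y)=\E_{(t',y)}\int_{t'}^T|g_1(Z^u(s))|\dd s
\]
is finite by (A). The coefficients are bounded on $D$, so the exponential martingale inequality gives $\PP_z(\tau\le s)\le4e^{-3c/s}$ for some $c>0$ and all small $s$. Hence $\E_ze^{2c/\tau}<\infty$. It now suffices to find $K$ with
\begin{equation}\label{wb}
w(t+s,y)\le Ke^{c/s}\quad\text{for }y\in\partial D_0\text{ and small }s>0,
\end{equation}
since then $\E_z[w(\zeta_\tau);\tau<h]\le Ke^{-c/h}\E_ze^{2c/\tau}=o(h)$. If $w$ is locally bounded, \eqref{wb} is obvious.

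Otherwise, note that $\A^u$ has smooth coefficients and is uniformly parabolic on $\overline D$, because its diffusion matrix has determinant at least $b^2q^2\sigma^2v$. The parabolic Harnack inequality \cite{Moser,AS}, with time reversed, provides $K_0$ such that every non-negative solution of $\A^u\omega=0$ on $[t,T)\times D$ satisfies
\[
\omega(t+s,y)\le\omega(t,y')\exp\big\{K_0(1+|y-y'|^2/s)\big\},
\qquad y,y'\in\overline{D_0},\quad0<s\le(T-t)/2 .
\]
If $|g_1|$ is truncated at level $n$, the corresponding $w$ is bounded and has the mean value property for $Z^u$ in $[t,T)\times D$, so it is such a solution by interior regularity. By monotone convergence, $w$ itself satisfies the inequality. Choose a finite set $F\subset\partial D_0$ that comes within distance $\sqrt{c/K_0}$ of every point of $\partial D_0$. Then \eqref{wb} holds with $K=e^{K_0}\max_{y'\in F}w(t,y')$.
\end{proof}

\section{Proof of Proposition \ref{exp}}
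\begin{proof}
Following the ansatz of \cite{KGH}, define $g_3^\gamma$ by $g_3^\gamma(T)=0$ and
\[
-\dot g_3^\gamma=-\gamma a\eta e^{r(T-t)}-\gamma a\eta_2\bar q+\tfrac12\gamma^2b^2\bar q^2+\kappa\theta g_2^\gamma,
\]
and put
\[
C^\gamma=e^{r(T-t)}x-\frac{g_2^\gamma(t)v+g_3^\gamma(t)}{\gamma},\qquad
Y^\gamma=\varphi^\gamma(C^\gamma),\qquad U=H=\int C^\gamma\dG .
\]
The terminal conditions hold. The coefficients of $C^\gamma$ and their time derivatives are continuous in $t$ and bounded in $(t,\gamma)$, so (B2) follows by dominated convergence. The function $H$ is affine in $(x,v)$ with $C^1$ coefficients, so it satisfies (A) along every bounded strategy.

Write an arbitrary control value as $u=e^{-r(T-t)}(\tilde q,\tilde\pi)$. Since $\iota^\gamma(y)=-1/(\gamma y)$, the equations for $g_2^\gamma$ and $g_3^\gamma$ give
\[
\iota^\gamma(Y^\gamma)\A^uY^\gamma
=a\eta_2(\tilde q-\bar q)-\tfrac12\gamma b^2(\tilde q^2-\bar q^2)
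+v\big[(\xi+\rho\sigma g_2^\gamma)(\tilde\pi-\bar\pi)-\tfrac12\gamma(\tilde\pi^2-\bar\pi^2)\big].
\]
This vanishes at $u=\hat u$, which is \eqref{kolm}. By \eqref{cand}, its integral with respect to $\Gamma$ equals
\[
-\tfrac12\bar\gamma\big[b^2(\tilde q-\bar q)^2+v(\tilde\pi-\bar\pi)^2\big],
\]
so \eqref{hjb} holds with maximizer $\hat u$.

By It\^o's formula and \eqref{kolm}, $Y^\gamma(Z^{\hat u})/Y^\gamma(z)$ is the stochastic exponential of
\[
N=\int_t^{\cdot}\big(-\gamma b\bar q\,\dd W_0-\gamma\bar\pi\sqrt V\dd W_1+\sigma g_2^\gamma\sqrt V\dd W_2\big),
\]
and $\dd\langle N\rangle\le K(1+V)\dd s$ for some $K>0$. Such exponentials are known to be martingales (compare \cite[Lemma 4.3]{ZT}), and we recall a short argument. For $\lambda=2\kappa/\sigma^2$, the process $e^{\lambda(V(s)-\kappa\theta s)}$ is a positive local martingale by \eqref{heston}, so $\sup_{t\le s\le T}\E_ze^{\lambda V(s)}<\infty$. On an interval $I$ of length $\varepsilon\le2\lambda/K$, Jensen's inequality gives
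\[
\E_z\exp\Big(\frac12\int_I\dd\langle N\rangle\Big)\le\frac{e^\lambda}{\varepsilon}\int_I\E_ze^{\lambda V(s)}\dd s<\infty .
\]
Novikov's condition thus holds on each interval of a finite partition of $[t,T]$, which implies the martingale property \cite[Corollary 3.5.14]{KS}.

In particular, $\psi^\gamma(y^{\hat u,\gamma})=C^\gamma$ is $\Gamma$-integrable, so the continuous deterministic strategy $\hat u$ is admissible. Every $u_h$ is bounded, so every constant deviation is admissible as well. The last assertion of Theorem \ref{main} completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} D.G. Aronson and J. Serrin, Local behavior of solutions of quasilinear parabolic equations, \emph{Archive for Rational Mechanics and Analysis}, 25:81--122, 1967.
\bibitem{BKM} T. Bj\"ork, M. Khapko and A. Murgoci, On time-inconsistent stochastic control in continuous time, \emph{Finance and Stochastics}, 21:331--360, 2017.
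\bibitem{BM} T. Bj\"ork and A. Murgoci, A theory of Markovian time-inconsistent stochastic control in discrete time, \emph{Finance and Stochastics}, 18:545--592, 2014.
\bibitem{CLWX} W. Cheng, Z. Liang, S. Wang and J. Xia, Equilibrium investment with random risk aversion: (non-)uniqueness, optimality, and comparative statics, arXiv:2512.00830.
\bibitem{DS} S. Desmettre and M. Steffensen, Equilibrium investment with random risk aversion, \emph{Mathematical Finance}, 33:946--975, 2023.
\bibitem{HJ} X.D. He and Z. Jiang, On the equilibrium strategies for time-inconsistent problems in continuous time, \emph{SIAM Journal on Control and Optimization}, 59:3860--3886, 2021.
\bibitem{Heston} S.L. Heston, A closed-form solution for options with stochastic volatility with applications to bond and currency options, \emph{Review of Financial Studies}, 6:327--343, 1993.
\bibitem{KGH} J.H. Kang, Z. Gou and N.J. Huang, Equilibrium reinsurance and investment strategies for insurers with random risk aversion under Heston's SV model, \emph{Mathematics and Computers in Simulation}, 242:343--365, 2026. Our references are to the version arXiv:2412.19050.
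\bibitem{KGH2} J.H. Kang, Z. Gou and N.J. Huang, Time-inconsistent reinsurance and investment optimization problem with delay under random risk aversion, arXiv:2509.15506.
\bibitem{KS} I. Karatzas and S.E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd edition, Springer, 1991.
\bibitem{LWX} Z. Liang, S. Wang and J. Xia, An integral equation in portfolio selection with time-inconsistent preferences, arXiv:2412.02446.
\bibitem{LXZ} Z. Liang, J. Xia and K. Zhang, Equilibrium stochastic control with implicitly defined objective functions, arXiv:2312.15173.
\bibitem{LWZ} Q. Liu, N. Wang and Q. Zhou, Equilibrium life-cycle strategies under random risk aversion and habit formation, arXiv:2612.19595.
\bibitem{Merton} R.C. Merton, Optimum consumption and portfolio rules in a continuous-time model, \emph{Journal of Economic Theory}, 3:373--413, 1971.
\bibitem{Moser} J. Moser, A Harnack inequality for parabolic differential equations, \emph{Communications on Pure and Applied Mathematics}, 17:101--134, 1964.
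\bibitem{Pratt60} J.W. Pratt, On interchanging limits and integrals, \emph{Annals of Mathematical Statistics}, 31:74--77, 1960.
\bibitem{Pratt64} J.W. Pratt, Risk aversion in the small and in the large, \emph{Econometrica}, 32:122--136, 1964.
\bibitem{ZT} X. Zeng and M. Taksar, A stochastic volatility model and optimal portfolio selection, \emph{Quantitative Finance}, 13:1547--1558, 2013.
\end{thebibliography}
\end{document}
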